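# A SHORT PROOF OF THE CORE-PROBLEM THEOREM OF SUBGRADIENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Held, Wolfe and Crowder showed that finitely many consecutive steps of the subgradient method supply enough columns to solve the dual linear program exactly. Their theorem concerns a minimum of finitely many affine functions which is bounded above, and step sizes which tend to zero and have a divergent sum. It is proved here from one inequality and one passage to the limit. No use is made of the convergence of the method, the boundedness of its iterates, or the duality theorem. The argument extends to sufficiently small constant steps and, under the original step-size conditions, to the projected method.

## 1. Introduction

Lagrangian relaxation and decomposition commonly lead to the problem

$$\text{maximize } w(\pi),\quad \pi\in E^n, \tag{1.1}$$

where

$$w(\pi)=\min\{c_k+\pi\cdot v_k : k=1,\dots,K\}, \tag{1.2}$$

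for given scalars $c_k$ and $n$-vectors $v_k$. Its dual is the linear program

$$\min\Big\{\sum_k c_ky_k:\ \text{all } y_k\ge 0,\ \sum_k y_k=1,\ \sum_k v_ky_k=0\Big\}, \tag{1.3}$$

which usually has far too many columns to be written down. Each step of the subgradient method for (1.1) produces one of these columns. The main theorem of Held, Wolfe and Crowder [4, Theorem 6.3] says that, if $w$ is bounded above and the step sizes tend to zero with a divergent sum, the columns of a sufficiently long run of steps contain an exact solution of (1.3), wherever the run begins. They called the program built from those columns the *core problem*. Our purpose is to give a simpler proof of this theorem.

The proof in [4] assumes that the iterates are bounded, a sufficient condition being given in Theorem 6.1 there. It obtains feasibility of the core problem by a separation argument (Lemma 6.2). It then obtains optimality from the duality theorem and from Poljak's convergence theorem [9], applied both to $w$ and to a second function made from the chosen columns.

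A different line of work recovers solutions by averaging the columns. It goes back to Shor [11], and was developed by Sherali and Choi [10], Larsson, Patriksson and Strömberg [5], and Anstreicher and Wolsey [1]. There too the behavior of the iterates is settled first, and that of the averages is inferred from it. In [1, 5] convergence of the iterates is secured by taking the steps to be square summable, which [4] does not require. Neely's analysis for constant steps [6] dispenses with such convergence. It starts from an optimal solution of the program being approximated, and estimates cost and infeasibility separately.

The tools used below are old. The averages are Shor's. Inequality (3.2) is the standard estimate for the method, with an arbitrary point of comparison as in Zinkevich's regret bound [12]. Drawing a duality theorem from such a bound is the idea of Freund and Schapire's proof of the minimax theorem [2]. Closest to our argument are the gap estimates of Nesterov [8] and the accuracy certificates of Nemirovski, Onn and Rothblum [7], in which an averaged affine function is optimized over a bounded set to measure the error after finitely many steps.

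What we add is the observation that these tools give the whole theorem of [4] if the limit is taken first and the point of comparison is varied afterwards. The limiting affine function is then bounded above on all of $E^n$, so it is constant, and this yields feasibility and optimality together.

Section 2 fixes the notation, and Section 3 contains the entire proof. Sections 4 and 5 apply the same argument to steps which need not tend to zero and to constrained problems, neither of which is covered by the theorem of [4].

## 2. The subgradient method

We assume, as in [4], that $K$ and $w^*=\sup w$ are finite. We write $|\cdot|$ for the Euclidean norm and put $L=\max_k|v_k|$.

The method starts from any $\pi^0\in E^n$. At step $j$ it selects an index $k(j)$ attaining the minimum in (1.2) at $\pi^j$, ties being settled in any way. Writing $c^j=c_{k(j)}$ and $v^j=v_{k(j)}$, we have

$$c^j+\pi^j\cdot v^j=w(\pi^j)\le w^*. \tag{2.1}$$

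The next point is

$$\pi^{j+1}=\pi^j+t_jv^j, \tag{2.2}$$

where the step sizes $t_j$ are positive and, except in Section 4, satisfy

$$t_j\to0,\qquad \sum_{j=0}^\infty t_j=\infty. \tag{2.3}$$

For $0\le J<J^*$, the *core problem* $P(J,J^*)$ is (1.3) with $y_k$ held at zero unless $k$ is one of $k(J),\dots,k(J^*)$. (In [4] there is one variable for each step. Adding together the variables of a repeated column gives the present form.)

## 3. Establishing optimality

**Theorem 3.1** (Held, Wolfe and Crowder). *Let $w$ be bounded above, and let the step sizes satisfy* (2.3). *Then to every $J\ge0$ there corresponds a $J^*>J$ such that $P(J,J^*)$ is feasible and has the same optimal value as* (1.3), *namely $w^*$. Every optimal solution of $P(J,J^*)$ is thus optimal for* (1.3).

**Proof.** For $N\ge J$ put $T_N=t_J+\dots+t_N$, and let $y^N_k$ be the fraction of $T_N$ contributed by the steps with $k(j)=k$. The vectors $y^N$ lie in the compact simplex $\{y\ge0:\sum_k y_k=1\}$, so a subsequence converges to a point $y$ of that simplex.

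Fix any $p\in E^n$. By (2.1), and by expanding $|\pi^{j+1}-p|^2$ according to (2.2),

$$c^j+p\cdot v^j-w^*\ \le\ (p-\pi^j)\cdot v^j\ =\ \frac{|\pi^j-p|^2-|\pi^{j+1}-p|^2}{2t_j}+\frac{t_j|v^j|^2}{2}. \tag{3.1}$$

Multiply by $t_j/T_N$ and sum over $j=J,\dots,N$. The squared distances telescope, leaving

$$\sum_k y^N_k(c_k+p\cdot v_k)-w^*\ \le\ \frac{|\pi^J-p|^2+L^2\sum_{j=J}^N t_j^2}{2T_N}. \tag{3.2}$$

The right side tends to zero, since $T_N\to\infty$ and, for each $\epsilon>0$, we have $t_j^2\le\epsilon t_j$ for all but finitely many $j$. Passing to the limit along the subsequence, which does not depend on $p$, we get

$$\sum_k c_ky_k+p\cdot\sum_k v_ky_k\ \le\ w^*\qquad\text{for all } p\in E^n. \tag{3.3}$$

An affine function bounded above on $E^n$ is constant. Hence $\sum_k v_ky_k=0$, so that $y$ is feasible for (1.3) and costs at most $w^*$.

No feasible $y'$ costs less than $w^*$, because

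$$\sum_k c_ky'_k=\sum_k y'_k(c_k+\pi\cdot v_k)\ge w(\pi)\qquad\text{for all }\pi. \tag{3.4}$$

Thus $y$ is optimal and costs $w^*$. Each of the finitely many indices with $y_k>0$ is chosen at some step $j\ge J$, and it suffices to take $J^*>J$ so large that all of them have appeared. ∎

## 4. The choice of step size

Held and Karp [3] used a constant step size, which (2.3) excludes. In the proof above, the condition $t_j\to0$ served only to remove the last term of (3.2). Since there are only finitely many different core problems, it is enough to make that term small.

For each set $B$ of indices, let $z(B)$ be the value of (1.3) when $y_k$ is held at zero outside $B$, with $z(B)=\infty$ in case of infeasibility. By (3.4), $z(B)\ge w^*$. Let $\gamma$ be the least of the differences $z(B)-w^*$ which are positive and finite, and put $\gamma=\infty$ if there is none. Then $\gamma>0$, and $\gamma$ depends only on the data $c_k,v_k$.

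**Theorem 4.1.** *Let $w$ be bounded above, let $\sum t_j=\infty$, and suppose that $\tau=\limsup t_j$ is finite with $\tau L^2<2\gamma$. Then the conclusion of Theorem* 3.1 *holds.*

**Proof.** The right side of (3.2) now has upper limit at most $\frac12\tau L^2$, so (3.3) holds with $w^*+\frac12\tau L^2$ in place of $w^*$. As before $y$ is feasible, and its cost is less than $w^*+\gamma$. Choose $J^*$ as before, and let $B=\{k(J),\dots,k(J^*)\}$. Then $z(B)<w^*+\gamma$, whence $z(B)=w^*$. By (3.4) this is also the value of (1.3). ∎

The constant 2 cannot be improved. Take $n=1$ and

$$w(\pi)=\min\{1+\pi,\ 1-\pi,\ 0\},$$

for which $w^*=0$ and $L=\gamma=1$. With a constant step $t\ge2$ and $\pi^0=t/2$, the method alternates between $t/2$ and $-t/2$ and uses only the first two columns. (When $t=2$ we settle the ties in their favor.) Every core problem then has the value 1.

The same function shows that divergence of the sum cannot be dropped. If $\sum t_j<\infty$ and $\pi^0>1+\sum t_j$, only the second column is ever chosen, and no core problem is feasible.

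## 5. The constrained problem

Now let $\pi$ be confined to a nonempty closed convex set $S$, as it is in the multicommodity flow problems of [4], and let $w^*$ denote the supremum of $w$ over $S$. The method starts in $S$, and (2.2) is replaced by

$$\pi^{j+1}=P_S(\pi^j+t_jv^j), \tag{5.1}$$

where $P_S(x)$ is the point of $S$ nearest to $x$. The dual problem is

$$\min\Big\{h(y):\ \text{all } y_k\ge0,\ \sum_k y_k=1\Big\},\qquad h(y)=\sup_{p\in S}\sum_k y_k(c_k+p\cdot v_k). \tag{5.2}$$

When $S=E^n$ this is (1.3). When $S$ is the nonnegative orthant, it is (1.3) with the last constraint relaxed to $\sum_k v_ky_k\le0$.

**Theorem 5.1.** *Let $w$ be bounded above on $S$, and let the iteration* (5.1) *be used with step sizes satisfying* (2.3). *Then* (5.2) *has the value $w^*$, and to every $J\ge0$ there corresponds a $J^*>J$ such that some optimal solution of* (5.2) *vanishes outside $\{k(J),\dots,k(J^*)\}$.*

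**Proof.** The iterates lie in $S$, so (2.1) still holds. For $p\in S$, the nearest-point condition $(x-P_S(x))\cdot(p-P_S(x))\le0$ gives $|P_S(x)-p|\le|x-p|$. Hence (3.1) holds for $p\in S$ with its equality replaced by $\le$. With $y$ defined as in Section 3, we obtain (3.2) and (3.3) for all $p\in S$; that is, $h(y)\le w^*$.

On the other hand, every $y'$ in the simplex satisfies $\sum_k y'_k(c_k+p\cdot v_k)\ge w(p)$ for all $p$, so that $h(y')\ge w^*$. Thus $y$ is optimal, and $J^*$ is chosen as before. ∎

## 6. Conclusions

The core-problem theorem can be established without the convergence theory of the subgradient method. Inequality (3.3) does the work which in [4] is shared among the boundedness hypothesis, the feasibility lemma, Poljak's theorem and the duality theorem. The only outside fact needed in Section 3 is the compactness of a simplex. The proof also identifies solutions: under (2.3), every limit point of the step-weighted frequencies $y^N$ is optimal for (1.3).

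Like the original proof, this one gives no bound on $J^*$. The number $\gamma$ of Section 4 may be very small and will seldom be known, so Theorem 4.1 does not provide a practical rule for choosing the step size.

## References

[1] K.M. Anstreicher and L.A. Wolsey, "Two 'well-known' properties of subgradient optimization", *Mathematical Programming* 120 (2009) 213–220.

[2] Y. Freund and R.E. Schapire, "Adaptive game playing using multiplicative weights", *Games and Economic Behavior* 29 (1999) 79–103.

[3] M. Held and R.M. Karp, "The traveling-salesman problem and minimum spanning trees: part II", *Mathematical Programming* 1 (1971) 6–25.

[4] M. Held, P. Wolfe and H.P. Crowder, "Validation of subgradient optimization", *Mathematical Programming* 6 (1974) 62–88.

[5] T. Larsson, M. Patriksson and A.-B. Strömberg, "Ergodic, primal convergence in dual subgradient schemes for convex programming", *Mathematical Programming* 86 (1999) 283–312.

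[6] M.J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs", arXiv:1412.0791 (2014).

[7] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure", *Mathematics of Operations Research* 35 (2010) 52–78.

[8] Yu. Nesterov, "Primal-dual subgradient methods for convex problems", *Mathematical Programming* 120 (2009) 221–259.

[9] B.T. Poljak, "A general method of solving extremum problems", *Soviet Mathematics Doklady* 8 (1967) 593–597.

[10] H.D. Sherali and G. Choi, "Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs", *Operations Research Letters* 19 (1996) 105–113.

[11] N.Z. Shor, *Minimization methods for non-differentiable functions* (Springer, Berlin, 1985).

[12] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent", in: *Proceedings of the twentieth international conference on machine learning* (2003) pp. 928–936.
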